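# THE VOLUME AND LIMIT SHAPE OF CONCAVITY-RESTRICTED CONSTRAINT SETS UNDER RANDOM DESIGNS

Claude

*Autonomous unpublished manuscript*

## Abstract

The values and subgradients that a concave function can take at $N$ points of $R^K$ form a convex set. This paper determines the size of this set and the shape of its typical element, for every fixed $K$. The points are drawn independently from a continuous positive density on a convex body, and the set is bounded by convex, strictly feasible restrictions imposed at each point.

The $N$th root of the volume is asymptotic to a constant times $N^{-1-2/K}$, or $N^{-2/K}$ when only values are counted. The constant contains a universal factor, which is evaluated only for $K=1$. A uniformly drawn element obeys a large deviation principle with an explicit rate function, given by the mean log determinant of the Hessian. Under a monotonicity condition on the restrictions, the element converges, up to an additive constant, to one deterministic function. When only the subgradients are effectively restricted, to a convex body, this function is an optimal transport potential. In normal regression and logit models, the flat-prior posterior is inconsistent for every true function other than the limit shape.

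## 1 Introduction

This paper studies the set over which concavity-restricted estimators are computed. The set is defined by inequalities of the type introduced by Afriat (1967), one for each ordered pair of observations. Matzkin (1999) proposed searching it along random segments. Her method rests on two observations: the set is so small that unrestricted draws rarely belong to it, and minima of random linear functions can reach every part of it.

These observations raise two questions. How small is the set? And how is its volume distributed among concave functions of different shapes? The first question also arises when the restrictiveness of a theory is measured by the volume of the data consistent with it (Selten (1991), Beatty and Crawford (2011)). The second determines the behavior of any search method or prior that treats all feasible points alike.

We answer both for independent observations from a continuous positive density $f$ on a convex body, under the boundedness and feasibility assumptions of Section 2. The volume near a concave function $u$ is governed by

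$$E(u)=\int f\,\log\det(-D^2u).$$

All but an exponentially small fraction of the set lies near the maximizers of $E$. For bounds on values, bounds on subgradients, and the restrictions of a cost function, the maximizer is unique up to an additive constant. For example, if the regressors are independent and the partial derivatives are restricted to $[0,1]$, almost all of the set consists of functions close to one *additively separable* function. A flat prior thus contains a strong functional-form assumption, whose weight grows as fast as that of the likelihood.

The closest earlier results concern convex curves, which correspond to $K=1$. Bárány (1995), Sinai (1994), and Vershik (1994) found the limit shape of convex lattice polygons, and Vershik and Zeitouni (1999) proved the large deviation principle. Bárány (1999) found the asymptotic probability that random planar points are in convex position, together with their limit shape. In higher dimensions, Bárány (2001) bounded the $N$th root of that probability within constant factors. The planar arguments sort the edges by slope, a step with no direct counterpart for surfaces. In those problems the locations of the points are also conditioned, whereas here the regressors are held fixed.

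For $K=2$, Narayanan (2020) and Narayanan and Sheffield (2024) study functions that are concave and linear on the triangles of a fixed lattice. The latter paper proves a large deviation principle whose local entropy is defined as a limit. Such functions satisfy three inequalities per point and cannot approximate all concave functions (Choné and Le Meur (2001)). Baxendale and Wong (2022) study minima of independent random hyperplanes, which have a different distribution. Berman (2013) obtains Monge–Ampère equations from point processes defined by permanents. We know of no earlier volume limit or limit shape for the full system of concavity inequalities when $K\ge2$.

The proof cuts the domain into cells and glues them together, as in Cohn, Kenyon, and Propp (2001). Its use of affine invariance and of coverings by nearly quadratic pieces follows the theory of affine surface area (Ludwig and Reitzner (1999)). The functional $E$ is known in geometry (Donaldson (2002)) and as a barrier for convexity constraints (Carlier and Radice (2019)). The difficulty here is that every pair of observations interacts. We overcome it by showing that any small fraction of the observations can be removed and inserted again at a small cost in normalized log volume.

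Section 2 defines the constraint set. Section 3 states the main results, and Section 4 applies them to random search and estimation. Section 5 concludes. The Appendix contains the proofs.

## 2 The constraint set

Given $x^1,\dots,x^N\in R^K$, consider the vectors $Y=(h^1,\dots,h^N;T^1,\dots,T^N)$ such that

$$
\begin{aligned}
(R.1)\quad& h^i\le h^j+T^j\cdot(x^i-x^j) && i,j=1,\dots,N,\\
(R.2)\quad& G(x^i,h^i,T^i)\le0 && i=1,\dots,N.
\end{aligned}
$$

The first group says that $h^i$ and $T^i$ are the values and subgradients of a concave function. The second contains any further restrictions.

We treat two versions together, indexed by $\nu\in\{0,1\}$. When $\nu=1$, $D_N$ is the set of all these vectors. When $\nu=0$, $D_N$ is its projection onto $(h^1,\dots,h^N)$. Put

$$a=\nu+1/K,\qquad b=\nu+2/K.$$

The assumptions are as follows.

**A.1.** The $x^i$ are independent draws from a density $f$ that is continuous and positive on a compact convex set $\Omega$ with nonempty interior, and zero elsewhere.

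**A.2.** $G$ is continuous, and convex in $(h,T)$. There is $M>0$ such that $G\le0$ implies $|h|\le M$. Either $G\le0$ also implies $|T|\le M$, or $\nu=0$ and $G$ does not depend on $T$.

**A.3.** Some smooth concave function $w$ on $R^K$ satisfies $G(x,w(x),\nabla w(x))<0$ on $\Omega$.

The next assumption is needed only for uniqueness of the limit shape.

**A.4.** $G=\max\{h-\beta(x),\,G_1(x,h,T)\}$, where $G_1$ is convex in $(h,T)$ and nonincreasing in $h$.

For $Y\in D_N$, let $\widehat h$ be the smallest concave interpolant of the values on the convex hull of the observations, and set $\widehat h=0$ outside the hull. Then $|\widehat h|\le M$, and $T^i$ is a subgradient of $\widehat h$ at $x^i$ relative to the hull. We regard $\widehat h$ as an element of $L^1(\Omega)$.

Let $\mathcal H$ be the set of concave functions $u$ on the interior of $\Omega$ such that $G(x,u,\nabla u)\le0$ almost everywhere. In the definition of $E(u)$, $D^2u$ is the pointwise Hessian, which exists almost everywhere. The Appendix shows that $E$ is well defined on $\mathcal H$, with values in $[-\infty,\infty)$.

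### 2.1 Examples

Each of the following satisfies A.2–A.4.

(a) *Bounded values.* Let $\nu=0$ and require $0\le h^i\le1$. The volume of $D_N$ is then the probability that $N$ independent uniform responses lie on a concave function.

(b) *Restricted subgradients.* Require $T^i\in B$, where $B$ is a convex body, and $|h^i|\le M_0$, where $M_0>\operatorname{diam}(\Omega)\max_B|T|$. The second restriction serves only to bound the additive constant. The choice $B=[0,1]^K$ gives increasing functions with bounded slopes.

(c) *Cost functions.* A function that is homogeneous of degree one in $K+1$ prices is determined by its restriction to the price simplex. Monotonicity requires $h^i+T^i\cdot(v-x^i)\ge0$ at each vertex $v$ of the simplex. Take $\Omega$ in the interior of the simplex, and fix the scale by $h^i\le1$. Apart from this normalization, these are the restrictions in problem (7) of Matzkin (1999).

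## 3 The volume and the limit shape

### 3.1 Local properties of the concavity constraints

A *jet* at $x$ is a pair $(h^x,T^x)$. A *configuration* on a finite set $X$ is a family of jets that satisfies $(R.1)$. The *volume* of a set of configurations is its Lebesgue measure if $\nu=1$, and the Lebesgue measure of its projection onto the values if $\nu=0$.

Two facts will be used repeatedly. If $X$ is partitioned, the volume of a set of configurations is at most the product of the volumes of its restrictions to the parts. Also, adding the jets of a smooth concave function preserves both $(R.1)$ and volume.

A jet is *within $t$ of $u$* if

$$|h^x-u(x)|\le t^2\quad\text{and}\quad|T^x-\nabla u(x)|\le t.$$

Let $W(X,u,t)$ be the volume of the configurations on $X$ whose jets are all within $t$ of $u$. Put $q(x)=-|x|^2/2$ and $Q=[-\frac12,\frac12]^K$. If $X$ has $n$ points, let $r_x$ be the smaller of $n^{-1/K}$ and the distance from $x$ to the rest of $X$.

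The letters $C$ and $c$ denote positive constants that may change from line to line. Events indexed by $n$ hold *with overwhelming probability* if they fail with probability at most $e^{-cn}$ for all large $n$. We write $o_\eta(1)$ for a quantity that tends to zero with $\eta$, uniformly in the sample size.

The first lemma controls the removal of observations.

**LEMMA 1:** *Let $Z$ consist of $m$ points in a ball of radius $R$. The configurations on $Z$ with $|h^x|,|T^x|\le L$ have volume at most*

$$(C\,L^{1+\nu K}m^{-b})^m,$$

*where $C$ depends only on $K$ and $R$. In particular, if $L$ is fixed and $m\le\eta n$, then $n^{bm}$ times this volume is at most $\exp(n\,o_\eta(1))$.*

The next two lemmas control insertion.

**LEMMA 2:** *Let $X$ consist of $n$ independent draws from a bounded density. There is $C$ such that, for each $\eta\in(0,1]$, with overwhelming probability every $Z\subset X$ with at most $\eta n$ points satisfies*

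$$\sum_{x\in Z}\log\frac1{n r_x^K}\le Cn\,\eta\log(e/\eta).$$

**LEMMA 3:** *Let $u$ be $C^2$ near a compact convex set $\Omega'$, with $-D^2u$ positive definite on $\Omega'$. There are $C,c>0$ such that the following hold for $0<t\le1$.*

*(i) Two jets within $t$ of $u$, at points of $\Omega'$ at least $Ct$ apart, satisfy $(R.1)$.*

*(ii) For finite sets $X'\subset X\subset\Omega'$,*

$$W(X,u,Ct)\ \ge\ W(X',u,t)\prod_{x\in X\setminus X'}c\,t^{2+2K}r_x^{Kb}.$$

These lemmas allow us to define the log volume per observation near a paraboloid. For a list $U$ of $n$ distinct points of $Q$, put

$$\Phi(U,t)=n^{-1}\log\big[n^{bn}W(U,q,t)\big].$$

**LEMMA 4:** *Let $U_n$ consist of $n$ independent uniform points of $Q$. There is a finite constant $\kappa=\kappa(K,\nu)$ such that:*

*(i) for every $\varepsilon>0$ there is $t>0$ for which $\Phi(U_n,t)\le\kappa+\varepsilon$ with overwhelming probability;*

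*(ii) for all $\varepsilon,t>0$ there are arbitrarily large $n$ for which $\Pr\{\Phi(U_n,t)\ge\kappa-\varepsilon\}\ge1-\varepsilon$.*

One constant suffices because every paraboloid can be rescaled to $q$. For a positive definite matrix $A$, call $P=z+\rho A^{-1/2}Q$ a *cell*. Given an affine function $\ell$, rescale a function $g$ on $P$ to

$$\widetilde g(y)=\rho^{-2}(g-\ell)(z+\rho A^{-1/2}y),\qquad y\in Q,$$

and rescale jets in the same way. This preserves $(R.1)$ and takes uniform samples to uniform samples. The original volume equals the rescaled volume multiplied, for each point, by

$$\rho^2\big(\rho^K\sqrt{\det A}\big)^\nu=|P|^{\,b}(\det A)^a.\tag{1}$$

### 3.2 The volume near a given function

For a Borel set $\Gamma\subset L^1(\Omega)$ and for $u\in\mathcal H$, define

$$V_N(\Gamma)=\frac1N\log\Big[N^{bN}\operatorname{vol}\{Y\in D_N:\widehat h\in\Gamma\}\Big],$$

$$S(u)=\kappa+aE(u)-b\int f\log f .$$

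**LEMMA 5:** *Assume A.1–A.3. If $u\in\mathcal H$ and $s>S(u)$, then $u$ has a nonrandom open neighborhood $O$ such that $\limsup V_N(O)\le s$ almost surely.*

**LEMMA 6:** *Assume A.1–A.3. If $u\in\mathcal H$ and $O$ is an open neighborhood of $u$, then $\liminf V_N(O)\ge S(u)$ almost surely.*

**THEOREM 1:** *Assume A.1–A.3. With probability one, for all open $O$ and closed $\Gamma$ in $L^1(\Omega)$,*

$$\liminf_N V_N(O)\ge\sup_{O\cap\mathcal H}S,\qquad \limsup_N V_N(\Gamma)\le\sup_{\Gamma\cap\mathcal H}S .$$

*The functional $E$ is upper semicontinuous on $\mathcal H$ and attains a finite maximum $E^*$. Almost surely,*

$$N^{b}\operatorname{vol}(D_N)^{1/N}\ \longrightarrow\ \exp\Big(\kappa+aE^*-b\int f\log f\Big).$$

### 3.3 The shape of a typical element

The constant $\kappa$ cancels from ratios of volumes, so it does not appear in the next result.

**THEOREM 2:** *Assume A.1–A.3, and draw $Y$ uniformly from $D_N$. The following hold for almost every sequence $x^1,x^2,\dots$*

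*(i) The function $\widehat h$ satisfies the large deviation principle in $L^1(\Omega)$ with speed $N$. The rate function is $a(E^*-E(u))$ on $\mathcal H$, and infinite elsewhere.*

*(ii) Under A.4, $E$ has a maximizer $h^\circ$ on $\mathcal H$ that is unique up to an additive constant. For every $\varepsilon>0$, with overwhelming probability,*

$$\min_{\alpha\in R}\|\widehat h-h^\circ-\alpha\|_1<\varepsilon .$$

*If, in addition, $G$ does not depend on $T$, the maximizer is unique and one can take $\alpha=0$.*

For bounded concave functions, closeness in $L^1$ implies uniform closeness on compact subsets of the interior. Note also that $h^\circ$ does not depend on $\nu$. In Example (b), it can be identified.

**THEOREM 3:** *Assume A.1 and the restrictions of Example (b). Then $h^\circ$ is the concave function whose gradient carries $f$ to the uniform distribution on $B$. It satisfies*

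$$\det(-D^2h^\circ)=|B|\,f\quad\text{almost everywhere}.$$

*Almost surely,*

$$N^b\operatorname{vol}(D_N)^{1/N}\longrightarrow e^{\kappa}\,|B|^a\exp\Big(-\frac1K\int f\log f\Big).$$

*Moreover, $\kappa(1,0)=1-\gamma$ and $\kappa(1,1)=2-\gamma-\log4$, where $\gamma$ is Euler's constant.*

If the regressors are independent, with distribution functions $F_k$, and $B=[0,1]^K$, this gives

$$h^\circ(x)=\sum_{k=1}^K\int^{x_k}(1-F_k(s))\,ds .$$

For uniform regressors on $[0,1]^K$, the limit is the quadratic $\sum_k(x_k-x_k^2/2)$.

## 4 Use of the results in random search and estimation

Consider first a search that repeatedly moves along the segment from its current point to a new uniform draw from $D_N$. Assume A.1–A.4, and fix $\varepsilon>0$ and a compact subset of the interior of $\Omega$. By Theorem 2 and a union bound, there is $c>0$ such that, with probability tending to one, each of the first $e^{cN}$ draws is within $\varepsilon$ of $h^\circ$ plus a constant on that subset. At the observations in the subset, every iterate is then within $\varepsilon$ of a mixture of the initial values and $h^\circ$, plus a constant. Thus, even with an exact uniform sampler, this search explores only a two-parameter family for exponentially many steps. This supports the use of nonuniform draws in Matzkin's algorithm.

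Consider next the construction in Lemma 2 of Matzkin (1999), which draws $N$ affine functions and assigns to each observation the lowest one there. Assume A.1, and let the coefficient vectors be independent and uniform on a convex body $\mathcal B\subset R^{K+1}$. Take $\nu=1$ and let $(R.2)$ be $(h^i-T^i\cdot x^i,T^i)\in\mathcal B$, so that A.2 and A.3 hold.

If two observations receive the same function, an inequality in $(R.1)$ binds. By symmetry, all receive different functions with probability

$$p_N=N!\,\operatorname{vol}(D_N)/|\mathcal B|^N,$$

and conditionally on this event the draw is uniform on $D_N$. By Theorem 1 and Stirling's formula, $N^{2/K}p_N^{1/N}$ converges almost surely to a positive constant. The construction therefore reaches the interior of the constraint set with a probability that is smaller than exponential.

Finally, consider Bayesian estimation of a true function $h^*$ in either of two models. In the first, $y=h^*(x)+e$, where $e$ is normal with mean zero. In the second, $y=1\{h^*(x)\ge\delta\}$, where $\delta$ is logistic. The errors have known distributions and are independent across observations and of the regressors. Up to terms free of $h$, one observation has log likelihood $c_0(yh-\Lambda(h))$, where $c_0>0$, $\Lambda$ is smooth and strictly convex, and the conditional mean of $y$ is $\Lambda'(h^*(x))$. Put

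$$L(u)=c_0\int f\,\big[\Lambda'(h^*)u-\Lambda(u)\big].$$

**THEOREM 4:** *Assume A.1–A.3 and either model, with $h^*\in\mathcal H$. Let the prior be uniform on $D_N$. Then $L+aE$ has a unique maximizer $h^\dagger$ on $\mathcal H$. Almost surely, for every $\varepsilon>0$, the posterior probability that $\|\widehat h-h^\dagger\|_1\ge\varepsilon$ tends to zero exponentially. Moreover, $h^\dagger=h^*$ if and only if $h^*$ maximizes $E$. Under A.4, the posterior is therefore consistent if and only if $h^*-h^\circ$ is constant.*

## 5 Conclusion

For random designs and bounded, strictly feasible convex restrictions, we have found the exponential order of the volume of the concavity constraints in every dimension, and the way this volume is divided among shapes. Under the additional condition A.4, almost all of it lies near one function, up to an additive constant.

The value of $\kappa$ for $K\ge2$, the speed of convergence, and the fluctuations around the limit shape are not determined here. The proof uses the affine invariance of uniform samples, so it does not cover observations on a grid.

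## 6 Appendix

We use the following published results.

**(F1)** (Rockafellar (1970), Theorems 10.6, 10.9, and 24.5.) Uniformly bounded concave functions on an open convex set are equi-Lipschitz on compact subsets, and every sequence of them has a locally uniformly convergent subsequence. If $g_k\to g$, $x_k\to x$, and $g$ is differentiable at $x$, then subgradients of $g_k$ at $x_k$ converge to $\nabla g(x)$.

**(F2)** (Alexandrov's theorem; Evans and Gariepy (1992), Chapter 6.) A concave function has a second-order Taylor expansion at almost every point. Its pointwise Hessian is the density of the absolutely continuous part of its distributional Hessian, which is a negative semidefinite measure.

**(F3)** (Bronshtein (1976).) The concave functions on a cube with a given bound and Lipschitz constant can be covered by $\exp(C\varepsilon^{-K/2})$ sup-norm balls of radius $\varepsilon$, for $0<\varepsilon\le1$.

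**(F4)** (McDiarmid (1989).) If changing one of $n$ independent variables changes a function by at most $d$, each tail of the function at distance $s$ from its mean is at most $\exp(-2s^2/(nd^2))$. Applied to the Hamming distance to an event $\mathcal G$, this gives $\Pr(\mathcal G)\Pr(\text{distance}\ge s)\le e^{-s^2/n}$.

**(F5)** (Brenier (1991); McCann (1997), Section 4.) Given compactly supported densities $f$ and $g$, some concave $u$ has a gradient that carries $f$ to $g$, and $g(\nabla u)\det(-D^2u)=f$ holds $f$-almost everywhere. For any concave $u$ on an open convex set, $\int\det(-D^2u)$ is at most the measure of the set of its subgradients.

We record two consequences. First, $\mathcal H$ is convex and, by (F1), compact in $L^1$. Almost surely, the observations are dense in $\Omega$, and their hull eventually contains any given compact subset of the interior. By (F1), any sequence of interpolants with $N\to\infty$ has a subsequence that converges locally uniformly, and in $L^1$, to a concave $u$. Passing to the limit in $(R.2)$ along observations that approach a point of differentiability shows that $u\in\mathcal H$. Hence

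$$\sup_{Y\in D_N}\operatorname{dist}(\widehat h,\mathcal H)\to0\quad\text{almost surely}.\tag{2}$$

Second, let $\Omega_k$ be the set of points of $\Omega$ farther than $2^{-k}$ from its boundary, so that $|\Omega\setminus\Omega_k|\le C2^{-k}$. Any $u\in\mathcal H$ has slopes at most $C2^k$ on $\Omega_k$. Integration along lines parallel to the axes gives $\int_{\Omega_k}\operatorname{tr}(-D^2u)\le C2^k$. Hölder's inequality on each set $\Omega_k\setminus\Omega_{k-1}$ then gives $\int_\Omega[\operatorname{tr}(-D^2u)]^{1/3}\le C$. Thus $E$ is well defined and bounded above, and $\log\det(\theta I-D^2u)$ is integrable for every $\theta>0$.

**PROOF OF LEMMA 1:** By scaling, take $L=1$. The minimum of the affine functions defined by a configuration interpolates its values. This minimum is concave, 1-Lipschitz, and uniformly bounded on a cube containing the ball. Apply (F3) with $\varepsilon=m^{-2/K}$. The value vectors are covered by $e^{Cm}$ cubes of side $2m^{-2/K}$, which proves the bound for $\nu=0$.

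Given the values, $T^x$ must belong to

$$B_x=\{T:|T|\le1,\ h^y-T\cdot y\le h^x-T\cdot x\ \text{ for all }y\in Z\}.$$

Two such sets intersect within a hyperplane, so $\sum_x|B_x|\le C$. By the inequality of arithmetic and geometric means, $\prod_x|B_x|\le(C/m)^m$. This proves the bound for $\nu=1$. The last assertion holds because $y\log(Cy^{-b})\to0$ as $y=m/n\to0$. ∎

**PROOF OF LEMMA 2:** Let $d_i^-$ and $d_i^+$ be the distances from the $i$th point to the earlier and the later points. Put $\psi_i^\pm=\max\{0,-\log(n(d_i^\pm)^K)\}$. The $i$th summand is at most $\psi_i^-+\psi_i^+$.

Given the earlier points, $\Pr(\psi_i^->s)\le Ce^{-s}$, so the conditional expectation of $e^{\psi_i^-/2}$ is at most a constant $C\ge1$. For a fixed index set $Z$ of size at most $\eta n$, the expectation of $\exp(\frac12\sum_Z\psi_i^-)$ is therefore at most $C^{\eta n}$. There are at most $(e/\eta)^{\eta n}$ such sets. Markov's inequality and a union bound give the required estimate for $\psi^-$, with failure probability at most $e^{-\eta n}$. Reversing the order of the points gives the estimate for $\psi^+$. ∎

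**PROOF OF LEMMA 3:** Let $-D^2u\succeq\lambda I$ on $\Omega'$, with $\lambda>0$. The affine function $\ell^x$ defined by a jet within $t$ of $u$ satisfies

$$\ell^x(y)-u(y)\ge\tfrac\lambda2|x-y|^2-t|x-y|-t^2,\qquad y\in\Omega'.\tag{3}$$

The right side exceeds $t^2$ when $|x-y|\ge Ct$. This proves (i).

For (ii), take a configuration on $X'$ within $t$ of $u$, and put

$$g=\min\Big\{u+t^2,\ \min_{x\in X'}\ell^x\Big\}.$$

The given jets are jets of the concave function $g$. By (3), $|g-u|\le Ct^2$. Give each $y\in X\setminus X'$ the jet of a function that attains the minimum at $y$. If that function is $\ell^x$, then (3) implies $|x-y|\le Ct$, and so $|T^x-\nabla u(y)|\le Ct$. We thus have a configuration on $X$ within $Ct$ of $u$.

Add the jets of $t^2q$. Each inequality between two points $x$ and $y$ now has slack at least $t^2|x-y|^2/2$. At each new point $y$, change the value by at most $t^2r_y^2/8$ and the subgradient by at most $t^2r_y/4$. These changes reduce the slack by at most $t^2|x-y|^2(\frac18+\frac18+\frac14)$. Every choice therefore gives a configuration within $Ct$ of $u$.

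The old coordinates have only been translated. Over each translated point, the new coordinates range over a set of volume at least $\prod_y c\,t^2r_y^2(t^2r_y)^{\nu K}$. Since $2+\nu K=Kb$ and $t\le1$, Fubini's theorem gives (ii). ∎

**PROOF OF LEMMA 4:** Let $m_n(t)$ be the smallest median of $\Phi(U_n,t)$. It is nondecreasing in $t$. Define

$$\kappa=\inf_{t>0}\ \limsup_n m_n(t).$$

Lemma 1 gives $\kappa<\infty$. As in the preceding proof, changing the values and subgradients of $q$ by at most $r_x^2/8$ and $r_x/4$ preserves $(R.1)$. Hence $W(U_n,q,t)\ge\prod_x c\,r_x^{Kb}$ once $n^{-1/K}\le t$. Lemma 2 with $\eta=1$ gives $\kappa>-\infty$.

Fix $t\le1$ and $\varepsilon>0$. Suppose that two lists $U$ and $U'$ differ in at most $\eta n$ positions, and that $U'$ satisfies the conclusion of Lemma 2 for $\eta$. Remove the differing points of $U$ by Lemma 1, and insert those of $U'$ by Lemma 3(ii). If $\eta$ is small enough, depending on $t$ and $\varepsilon$, we obtain

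$$\Phi(U',Ct)\ge\Phi(U,t)-\varepsilon.\tag{4}$$

Here $C$ depends only on $K$. By (F4), $U_n$ is, with overwhelming probability, within Hamming distance $\eta n$ of any given event of probability at least $1/3$.

For (i), choose $t$ such that $m_n(Ct)\le\kappa+\varepsilon$ for large $n$. The lists $U'$ that satisfy both $\Phi(U',Ct)\le\kappa+\varepsilon$ and the conclusion of Lemma 2 then have probability at least $1/3$. By (4), $\Phi(U_n,t)\le\kappa+2\varepsilon$ with overwhelming probability.

For (ii), take any $t\le1$. For infinitely many $n$, the lists $U$ with $\Phi(U,t)\ge\kappa-\varepsilon$ have probability at least $1/2$. Apply (4) with $U'=U_n$. Along these $n$, $\Phi(U_n,Ct)\ge\kappa-2\varepsilon$ with probability tending to one. Since $t$ and $\varepsilon$ are arbitrary, (ii) follows. ∎

**PROOF OF LEMMA 5:** For $\theta>0$, put

$$v=u+\theta q,\qquad A=\theta I-D^2u,\qquad \varphi=\kappa+a\log\det A-b\log f .$$

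The function $\varphi$ is integrable, and $\int f\varphi$ decreases to $S(u)$ as $\theta\downarrow0$. Fix $\theta$ and $\varepsilon$ such that $\int f\varphi+8\varepsilon<s$. By Lemma 4(i), there are $t\le1/2$ and $c_1>0$ such that $\Pr\{\Phi(U_n,t)>\kappa+\varepsilon\}\le e^{-c_1n}$ for large $n$.

*Choice of cells.* Consider the cells $P=z+\rho A(z)^{-1/2}Q$, rescaled using the tangent plane of $v$ at $z$. Let $2P$ be the concentric double of $P$. By (F2) and Lebesgue's differentiation theorem, the following hold for almost every $z$ and all small $\rho$:

- $2P$ is in the interior of $\Omega$, and $|\widetilde v-q|\le t^2/16$ on $2Q$;
- $\max_Pf/\min_Pf\le\exp(\min\{c_1/2,\varepsilon\})$;
- $\varphi(z)\int_Pf\le\int_Pf(\varphi+\varepsilon)$.

After a set of centers of arbitrarily small measure is discarded, $A(z)$ is bounded, so the cells have bounded eccentricity. Vitali's covering theorem gives finitely many disjoint cells whose complement $\Omega_*$ in $\Omega$ satisfies $\int_{\Omega_*}f<\eta$ and $\int_{\Omega_*}f|\varphi|<\varepsilon$. The number $\eta$ is chosen below, independently of the cells.

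By (F1), $u$ has a neighborhood $O$ with the following property. For large $N$, if $\widehat h\in O$, then on each cell the rescaled version $g$ of $\widehat h+\theta q$ satisfies $|g-q|\le t^2/8$ on $2Q$. Let $T$ be a subgradient of $g$ at $y\in Q$, and let $d$ be a unit vector. The inequality $g(y+td)\le g(y)+tT\cdot d$ gives

$$(\nabla q(y)-T)\cdot d\le t/2+t/4 .$$

All jets of $g$ on $Q$ are therefore within $t$ of $q$.

*Observations in the cells.* Let $n_P$ be the number of observations in $P$, so that $n_P/N\to\int_Pf$. Given $n_P$, their rescaled locations $U_P$ are independent, with density at most $e^{c_1/2}$. For large $n_P$, the conditional probability that $\Phi(U_P,t)>\kappa+\varepsilon$ is thus at most $e^{-c_1n_P/2}$. By the Borel–Cantelli lemma, this almost surely happens for only finitely many $N$.

We bound $V_N(O)$ by a sum over the cells and the remaining observations, assigning a factor $N^b$ to each observation. By (1), and since $b\le3$, the upper limit of the contribution of $P$ is at most

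$$\Big(\int_Pf\Big)\Big[\kappa+\varepsilon+a\log\det A(z)-b\log\frac{\int_Pf}{|P|}\Big]\le\int_Pf(\varphi+5\varepsilon).$$

Together, the cells contribute at most $\int f\varphi+6\varepsilon$.

*The remaining observations.* Eventually there are at most $\eta N$ of these. If $G\le0$ bounds $T$, Lemma 1 shows that they contribute at most $\varepsilon$ when $\eta$ is small.

Otherwise $\nu=0$. Put $\delta_N=N^{-1/(2K)}$, and let $k_N$ be the largest $k$ with $2^{-k}\ge\delta_N$. Binomial tail bounds and the Borel–Cantelli lemma show that, almost surely for large $N$:

- every ball of radius $\delta_N/5$ in $\Omega$ contains an observation;
- for each $k\le k_N$, at most $CN2^{-k}$ observations lie outside $\Omega_k$.

By the first statement and separation, the hull contains all points of $\Omega$ at distance at least $\delta_N/2$ from the boundary. Since $|\widehat h|\le M$, the subgradients at observations in $\Omega_k$ are at most $C2^k$ for $k\le k_N$.

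The observations outside $\Omega_{k_N}$ have values in $[-M,M]$, so they contribute at most $C\delta_N\log N\to0$. By Lemma 1, those in $\Omega_k\setminus\Omega_{k-1}$ contribute at most

$$\sup_{0<y\le C2^{-k}}y\log(C2^ky^{-b})\le Ck2^{-k}.$$

Choose $k_0$ so that these bounds sum to less than $\varepsilon$ over $k>k_0$. Then choose $\eta$ so that, by Lemma 1, the remaining observations in $\Omega_{k_0}$ contribute at most $\varepsilon$.

In both cases, $\limsup V_N(O)\le\int f\varphi+8\varepsilon<s$. ∎

**PROOF OF LEMMA 6:** *Step 1.* Let $v$ be $C^2$ near $\Omega$, with $-D^2v$ positive definite on $\Omega$. We show that, for every small $\tau>0$, almost surely

$$\liminf_N N^{-1}\log\big[N^{bN}W(X_N,v,\tau)\big]\ge S(v),\tag{5}$$

where $X_N=\{x^1,\dots,x^N\}$ and $S(v)$ is given by the same formula as before. Constants in this step depend only on $v$, $f$, and $\Omega$.

Fix a small $t>0$. Choose finitely many nonoverlapping cubes $R\subset\Omega$ of total probability at least $1-t$. Let $A_R$ and $f_R$ be the values of $-D^2v$ and $f$ at their centers. Take the cubes so small that $\|D^2v+A_R\|\le t^2$ and $|f/f_R-1|\le t^2$ on each.

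By Lemma 4(ii), choose a large $n$ with $\Pr\{\Phi(U_n,t)\ge\kappa-t\}\ge1-t$. Tile space by translates $P$ of $\rho_RA_R^{-1/2}Q$, where $\rho_R$ is determined by

$$Nf_R|P|=(1+t)n,$$

and keep the cells contained in $R$. As $N\to\infty$, they fill all but a vanishing fraction of $R$. All the $\rho_R$ are within constant factors of $\rho_0=(n/N)^{1/K}$.

Call a cell *good* if it contains at least $n$ observations and the rescaled list $U$ of the first $n$ has two properties:

- $\Phi(U,t)\ge\kappa-t$;
- at most $4K\sqrt t\,n$ of its points are within $\sqrt t$ of the boundary of $Q$.

The number of observations in a cell is binomial, with mean at least $(1+t/2)n$. Given that there are at least $n$, the distribution of $U$ tends to that of $U_n$ in total variation, uniformly over the cells. The boundary strip has measure at most $2K\sqrt t$. Hence, if $n$ was chosen large enough, each cell is good with probability at least $1-4t$ for large $N$. Changing one observation affects at most two cells. By (F4) and the Borel–Cantelli lemma, the fraction of good cells in each $R$ is eventually at least $1-5t$.

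In each good cell, retain those of the first $n$ points that are outside the boundary strip. Let $U'$ be their rescaled list and $n'$ their number. By Lemma 1,

$$n^{bn'}W(U',q,t)\ge\exp\big(n(\kappa-o_t(1))\big).$$

Map these configurations back to the cell, using the tangent plane of $v$ at its center. By Taylor's theorem, the resulting jets are within $Ct\rho_0$ of $v$. Retained points of different cells are at least $c\sqrt t\,\rho_0$ apart. If $t$ is small, Lemma 3(i) shows that all inequalities between different cells hold. The configurations in the different cells can therefore be chosen independently.

Let $X'$ be the set of retained points, and let $\tau'=\tau/C$, with $C$ as in Lemma 3. For large $N$, all the jets just constructed are within $\tau'$ of $v$. The number of retained points in $R$ is between $(1-C\sqrt t)Nf_R|R|$ and $Nf_R|R|$. Multiplying the volumes over the good cells, and using (1) and $N|P|/n\ge1/f_R$, gives

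$$N^{-1}\log\big[N^{b|X'|}W(X',v,\tau')\big]\ge\sum_Rf_R|R|\,\big(\kappa+a\log\det A_R-b\log f_R\big)-o_t(1).$$

The right side is at least $S(v)-o_t(1)$.

At most $C\sqrt t\,N$ observations were not retained. Insert them by Lemma 3(ii), with tolerance $\tau'$. By Lemma 2, this lowers the normalized log volume by at most $C\sqrt t\,[1+\log(1/\tau')+\log(1/t)]$. Letting $t\to0$ along a sequence, with $\tau$ fixed, proves (5).

*Step 2.* Let $u\in\mathcal H$. We may assume that $E(u)$ is finite, so that $\log\det(-D^2u)\in L^1(\Omega)$, and that $0$ is interior to $\Omega$. For $\lambda<1$, convolve $u(\lambda x)/\lambda$ with a smooth probability density supported in a ball of radius $o(1-\lambda)$. Call the result $u_\lambda$. For $\lambda$ near one, it is smooth and concave near $\Omega$, and $u_\lambda\to u$ in $L^1$ as $\lambda\to1$.

The jet of $u_\lambda$ at $x$ is an average of pairs $(u(y)/\lambda,\nabla u(y))$ with $|y-x|=o(1)$. By the convexity, continuity, and boundedness in A.2,

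$$G(x,u_\lambda,\nabla u_\lambda)\le o(1)\quad\text{uniformly on }\Omega.$$

By (F2), $-D^2u_\lambda(x)$ is at least $\lambda$ times the same average of $-D^2u(y)$. By Jensen's inequality, $\log\det(-D^2u_\lambda(x))$ is at least $K\log\lambda$ plus the average of $\log\det(-D^2u(y))$. The latter converges in $L^1$ to $\log\det(-D^2u)$. Hence $\liminf E(u_\lambda)\ge E(u)$.

By adding a small multiple of $q$, we may assume that the function $w$ in A.3 has a negative definite Hessian. Put $v=(1-\theta)u_\lambda+\theta w$, so that $E(v)\ge E(u_\lambda)+K\log(1-\theta)$. Given $\varepsilon>0$, choose first $\theta$ small and then $\lambda$ near one. Then $v\in O$, $S(v)\ge S(u)-\varepsilon$, and $G(x,v,\nabla v)<0$ on $\Omega$.

For small $\tau$, every configuration within $\tau$ of $v$ satisfies $(R.2)$. Its interpolant differs by at most $\tau^2$ from the interpolant of the values of $v$, which converges to $v$ in $L^1$. It therefore belongs to $O$ for small $\tau$ and large $N$. Now (5) gives $\liminf V_N(O)\ge S(u)-\varepsilon$. ∎

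**PROOF OF THEOREM 1:** Fix a countable base of $L^1(\Omega)$. By Lemma 6, the lower bound holds almost surely for all members of the base, and hence for all open sets.

Call a pair $(O,s)$, with $O$ in the base and $s$ rational, *admissible* if $\limsup V_N(O)\le s$ almost surely. There are countably many such pairs, so their bounds hold simultaneously with probability one. By Lemma 5, if $u\in\mathcal H$ and $S(u)<s$, then $u\in O$ for some admissible pair $(O,s)$. The lower bound then gives $S\le s$ on $O\cap\mathcal H$. Thus $S$ is upper semicontinuous, and it attains its maximum on the compact set $\mathcal H$. The maximum is finite, because $w+\theta q\in\mathcal H$ for small $\theta>0$.

Let $\Gamma$ be closed, and let $s>\sup_{\Gamma\cap\mathcal H}S$ be rational. Cover $\Gamma\cap\mathcal H$ by finitely many sets $O$ with $(O,s)$ admissible. Together with the complement of $\Gamma$, these form an open cover of $\mathcal H$. By (2), their union contains every $\widehat h$ for large $N$. Hence $\limsup V_N(\Gamma)\le s$. Taking $O=\Gamma=L^1(\Omega)$ gives the limit of the volume. ∎

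**PROOF OF THEOREM 2:** Part (i) follows from Theorem 1, since

$$N^{-1}\log\Pr(\widehat h\in\Gamma)=V_N(\Gamma)-V_N(L^1(\Omega)).$$

For (ii), let $u_0$ and $u_1$ maximize $E$. Their Hessians are negative definite almost everywhere. Their midpoint belongs to $\mathcal H$, so strict concavity of $\log\det$ implies that $-D^2u_0=-D^2u_1=A$ almost everywhere. This does not yet give uniqueness, because pointwise Hessians ignore both kinks and affine terms.

Put $d=u_1-u_0$, $\lambda=1/(8M)$, and

$$v=\tfrac12(u_0+u_1)-\lambda d^2,\qquad\theta=\tfrac12-2\lambda d\in[0,1].$$

The map $(p,p')\mapsto\frac12(p+p')-\lambda(p'-p)^2$ is concave, and nondecreasing in each argument on $[-M,M]^2$. Hence $v$ is concave. Almost everywhere,

$$\nabla v=(1-\theta)\nabla u_0+\theta\nabla u_1,\qquad(1-\theta)u_0+\theta u_1=v-\lambda d^2\le v\le\beta .$$

Since $G_1$ is convex in $(h,T)$ and nonincreasing in $h$, it follows that $v\in\mathcal H$. Moreover,

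$$-D^2v=A+2\lambda\,\nabla d\,\nabla d^{\top}\quad\text{almost everywhere}.$$

This matrix has a larger determinant than $A$ wherever $\nabla d\ne0$. Maximality therefore forces $\nabla d=0$ almost everywhere. Since $d$ is locally Lipschitz, it is constant.

Suppose that $G$ does not depend on $T$ and that $d>0$. For small $\theta'>0$, the function $u_0+d/2+\theta'q$ lies between $u_0$ and $u_1$, so it belongs to $\mathcal H$. It has a larger value of $E$, which is impossible. The maximizer is thus unique in this case.

By compactness and upper semicontinuity, the rate function has a positive infimum on any closed set that contains no maximizer. Part (i) then gives the probability bounds. ∎

**PROOF OF THEOREM 3:** All subgradients of a function $u\in\mathcal H$ belong to $B$. By Jensen's inequality and (F5),

$$E(u)-\int f\log f=\int f\log\frac{\det(-D^2u)}f\le\log\int\det(-D^2u)\le\log|B|.$$

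Apply (F5) with $g$ uniform on $B$. The resulting function attains equality. After a constant is added, it belongs to $\mathcal H$, by the choice of $M_0$. Theorems 1 and 2 give the assertions about $h^\circ$ and the volume.

Now let $K=1$, $\Omega=B=[0,1]$, and $f=1$, and sort the observations. The values are determined by the first value and the $N-1$ slopes of consecutive chords. The Jacobian is the product of the gaps between observations. The first value ranges over an interval of length between $2M_0-1$ and $2M_0$.

For $\nu=0$, the slopes form a decreasing sequence in $[0,1]$, and these sequences have volume $1/(N-1)!$. For $\nu=1$, the subgradients interlace the slopes, and the volume is $1/(2N-1)!$. Uniform gaps are normalized independent exponential variables, so $N$ times their geometric mean converges in probability to $e^{-\gamma}$. Stirling's formula gives $e^\kappa=e^{1-\gamma}$ and $e^\kappa=e^{2-\gamma}/4$, respectively. ∎

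**PROOF OF THEOREM 4:** On a compact subset $\Omega'$ of the interior of $\Omega$, the interpolants are eventually equi-Lipschitz. They therefore admit finite sup-norm nets that do not depend on $N$. The observations outside $\Omega'$ contribute at most $CN^{-1}\sum_i(1+|y^i|)1\{x^i\notin\Omega'\}$ in absolute value to the average log likelihood. Applying the strong law to the nets, and enlarging $\Omega'$, gives

$$\sup_{Y\in D_N}\Big|\frac{c_0}N\sum_i\big(y^ih^i-\Lambda(h^i)\big)-L(\widehat h)\Big|\to0\quad\text{almost surely}.$$

The functional $L$ is bounded and $L^1$-continuous on the functions bounded by $M$. By Theorem 2(i) and Varadhan's lemma (Dembo and Zeitouni (1998), Section 4.3), the posterior satisfies the large deviation principle with rate function

$$\max_{\mathcal H}(L+aE)-(L+aE)$$

on $\mathcal H$. Since $L$ is strictly concave and $E$ is concave and upper semicontinuous, the maximizer $h^\dagger$ exists and is unique. Exponential concentration follows.

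The function $h^*$ maximizes $L$. If it also maximizes $E$, then $h^\dagger=h^*$. If $E(h^*)=-\infty$, then $h^\dagger\ne h^*$. In the remaining case, let $u$ maximize $E$, and consider $(1-\theta)h^*+\theta u$. Relative to $h^*$, this raises $E$ by at least $\theta(E^*-E(h^*))$ and lowers $L$ by $O(\theta^2)$. For small $\theta$, it raises $L+aE$, so again $h^\dagger\ne h^*$. ∎
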